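# The Price of Determinism in Convex Games: Memory Lower Bounds for Polynomial Φ-Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to minimize Φ-regret in a convex game is to maintain a transformation of the feasible region and play its fixed point. For polynomial transformations of degree $k$ on the $d$-dimensional Euclidean ball, this deterministic algorithm stores about $d^{k+1}$ numbers and takes about $d^k$ rounds. We show that both costs are essentially necessary for deterministic learners, for every fixed even $k$, even with unlimited computation. There is a constant $c>0$, depending only on $k$, such that bringing the average regret below $c$ takes $\Omega(d^k)$ rounds. Doing so in $T\le\exp(cd^{1/8})$ rounds takes $\Omega(d^{k+1}/\log^4(dT))$ bits of memory. Quadratic transformations therefore already require nearly cubic memory or superpolynomially many rounds. By contrast, a randomized learner reaches any fixed accuracy against all transformations with $O(d\log d)$ bits, in a number of rounds independent of $d$.

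## 1. Introduction

An agent in a repeated convex game has low Φ-regret if no transformation $\phi\in\Phi$ of its past actions would have earned it much more. Richer sets Φ lead to stronger notions of equilibrium. We ask what resources an agent needs in order to obtain them.

Gordon, Greenwald, and Marks (2008) gave a general algorithm, closely related to one of Hazan and Kale (2007). It represents a transformation as a $d\times p$ matrix acting on $p$ features of the action, learns that matrix with an external-regret algorithm, and plays a fixed point. The matrix can be far larger than an action. Gordon et al. therefore asked for algorithms that never write it down, so that very high-dimensional transformation sets would become usable.

Much has since been learned about running time and regret. Efficient algorithms exist for linear transformations of general convex sets (Daskalakis et al., 2025), for low-degree polynomials in extensive-form games (Zhang et al., 2024), and for kernel classes (Farina & Perdomo, 2026). Anagnostides et al. (2026) showed that the original algorithm has nearly optimal worst-case linear regret. Dagan et al. (2024) and Peng and Rubinstein (2024) dispensed with the matrix altogether. At fixed accuracy, their algorithm competes with every transformation by mixing a constant number of external-regret learners.

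Mixing is not available to an agent that must commit to a single action which its opponents can anticipate. For linear transformations this does not matter, since the agent can play the mean of the mixture. For nonlinear ones, Zhang et al. (2024), building on Hazan and Kale, identified a computational obstacle: finding fixed points is PPAD-hard. Their argument says nothing about how much an agent with unlimited computation must observe or remember.

We answer both questions for polynomials of even degree on the ball. Among deterministic learners, the fixed-point algorithm reaches small constant accuracy in the optimal number of rounds, up to a constant factor. Among those that take polynomially many rounds, its memory is optimal up to polylogarithmic factors. The bound covers every representation, including sketches, low-rank approximations, and kernel expansions in past observations.

Memory lower bounds are known for external regret with experts (Srinivas et al., 2022; Peng & Rubinstein, 2023), for parity learning (Raz, 2016), and for convex optimization (Marsden et al., 2022; Menart et al., 2026). Our setting has a difficulty of its own. An adversary cannot simply hide a transformation and keep pushing the learner in its direction. The transformation has a fixed point, and a learner that finds it has only one vector to remember.

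Our adversary instead leads the learner along paths of fresh random vectors, discarding the parts that are rarely used. This keeps the learner away from fixed points, but it uses too many vectors for one polynomial to describe. We then modify the run. Any discarded vector that the learner has forgotten can be moved close to an entry of one short list, without changing the learner's later states. A single polynomial built from that list witnesses regret in almost every round.

Several ingredients are borrowed. The flow around a path follows Hirsch, Papadimitriou, and Vavasis (1989) and its Euclidean version by Rubinstein (2016). Storing vectors through powers of inner products is the idea of dense associative memory (Krotov & Hopfield, 2016). Our discarding rule resembles generational garbage collection, and moving the forgotten vectors is an application of the blowing-up lemma (Marton, 1986).

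## 2. Regret and Memory

The feasible region $A$ is the unit Euclidean ball in $\mathbb R^d$, with $d\ge2$. In round $t$ the learner plays $a_t\in A$. It then observes a **payoff vector** $g_t\in A$ and pays $l_t(a_t)=-g_t\cdot a_t$. Its **Φ-regret** is

$$\rho_T^\Phi=\sup_{\phi\in\Phi}\sum_{t=1}^T g_t\cdot(\phi(a_t)-a_t).$$

We write $\Phi_k$ for the set of polynomial maps from $A$ to itself of degree at most $k$. **Swap regret** allows all measurable maps.

A **deterministic learner with $m$ bits** has states $s_t\in\{0,1\}^m$, with $s_1$ fixed, and follows

$$a_t=f_t(s_t),\qquad s_{t+1}=f'_t(s_t,g_t).$$

The functions $f_t,f'_t$ are arbitrary and may depend on $d$, $k$, and $T$. The clock and all computation within a round are thus free. Unless stated otherwise, constants depend only on $k$.

**Theorem 1** *For every even $k\ge2$ there is $c>0$ with the following property. Let $L=\log_2(dT)$, and consider a deterministic learner. Suppose that either*

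*(i) $T\le cd^k$, with no restriction on memory, or*

*(ii) $L^8\le cd$, and the learner has $m\le cd^{k+1}/L^4$ bits.*

*Then some sequence of payoff vectors forces $\rho_T^{\Phi_k}\ge cT$.*

For example, fix $0<\beta\le1/2$. With $d^{3-\beta}$ bits, a deterministic learner needs $\exp(\Omega(d^{\beta/4}))$ rounds to bring its average quadratic regret below $c$.

The upper bounds for comparison come from known algorithms.

**Proposition 2** *(a) A deterministic learner with $O(d^{k+1}L)$ bits achieves $\rho_T^{\Phi_k}=O(\sqrt{d^kT})$.*

*(b) For every $\epsilon>0$ there is $T_\epsilon$, independent of $d$, such that a randomized learner with $O_\epsilon(d\log d)$ bits has expected swap regret at most $\epsilon T$ on every payoff sequence of length $T\ge T_\epsilon$. A deterministic learner achieves the same for $\Phi_1$.*

PROOF: (a) Use the features $K(a)=(1,a,\dots,a^{\otimes k})$, and represent each $\phi$ by its symmetric coefficient tensors. By interpolation along lines and polarization, each of the $O(d^k)$ columns of this matrix has norm $O(1)$. So $\Phi_k$ is a compact convex set of diameter $O(d^{k/2})$.

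Lazy projection (Zinkevich, 2003) has external regret $O(\sqrt{d^kT})$ on this set. Playing exact fixed points turns that bound into Φ-regret, as in Gordon et al. (2008). The only state is $\sum_t g_tK(a_t)^{\mathrm T}$. Rounding each summand to multiples of $1/(Td^{k+1})$ adds $O(1)$ regret.

(b) The reduction of Dagan et al. (2024) takes a learner with average external regret $\epsilon'$ after $H$ rounds. It runs $D$ copies on averaged payoffs, and their uniform mixture has average swap regret $\epsilon'+O(1/D)$ after $H^D$ rounds. Use gradient ascent, with $H=O(\epsilon^{-2})$ and $D=O(1/\epsilon)$. This stores $O(D)$ sums of rounded payoff vectors.

To play sampled actions, repeat each mixture $b=O(D/\epsilon^2)$ times. A second-moment bound for each of its $D$ points shows that sampling adds $O(\sqrt{Db})$ expected regret over these $b$ rounds. Restart periodically for longer horizons. For $\Phi_1$, play the mean of the mixture. □

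## 3. The Hard Transformations

Fix an even $k\ge2$. A **chain system** is a finite collection of disjoint directed paths, with a unit vector $v_x\in\mathbb R^n$ at each vertex $x$. One path begins at the **root** $o$, where $v_o=(1,\dots,1)/\sqrt n$. We write $x+1$ and $x-1$ for the neighbors of $x$, with the convention $o-1=o$. The **window** of $x$ is $\{x-1,x,x+1\}$.

If every vertex of a set $U$ has both neighbors, define the **shift maps**

$$S_j^U(u)=\sum_{x\in U}(v_x\cdot u)^k\,v_{x+j},\qquad j\in\{-1,0,1\}.$$

We apply these maps to two vectors $u,w\in\mathbb R^n$, called **keys**. Call $(U,u,w)$ **$\tau$-regular** if the vectors of the chain system are orthonormal and $|v_x\cdot u|,|v_x\cdot w|\le\tau$ for all $x\notin U$.

### 3.1. Avoiding Fixed Points

**Lemma 3** *There are a constant $\gamma_0>0$ and a map $\Psi$, taking $z=(u,w)$ and six vectors $S_j(u),S_j(w)$ to a point of $\mathbb R^n\times\mathbb R^n$, with two properties.*

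*(a) Each half of $\Psi$ is a linear combination of $v_o$ and the six vectors. The coefficients are continuous functions, independent of $n$, of the Gram matrix of $u$, $w$, and the six vectors.*

*(b) If $S=S^U$ and $(U,u,w)$ is $\frac12$-regular, then $\|\Psi\|\le2$ and $\|\Psi-z\|\ge4\gamma_0$.*

PROOF: Let $r>0$ be a small constant. Implied constants in this proof do not depend on $r$. Write $[\cdot]$ for clipping to $[0,1]$.

For a triple $e=(e_{-1},e_0,e_1)$, let $P(e;q)$ be the piecewise-linear curve that passes, at $q=-2,\dots,2$, through

$$(e_{-1},e_{-1}),\quad(e_{-1},e_0),\quad(e_0,e_0),\quad(e_0,e_1),\quad(e_1,e_1).$$

We take two readings of $z$. For $s=+1$ let $(y,y')=(u,w)$, and for $s=-1$ let $(y,y')=(w,u)$. Put

$$e^s_j=\frac{S_j(y)}{\max\{\|S_0(y)\|,1/2\}},\qquad b_s=[1-e^s_0\cdot y'],\qquad \tilde b_s=\Big[\frac{b_s-0.1}{0.8}\Big],$$

$$\delta_s=\|z-P(e^s;sb_s)\|+\big|\|S_0(y)\|-1\big|.$$

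Let $\delta=\min_s\delta_s$, $\sigma=1-2[\delta/r-1]$, $\theta=[\delta/r-2]$, and $z_o=(v_o,v_o)$. Define

$$\Psi=\theta z_o+(1-\theta)\,\frac{\sum_s(4r-\delta_s)_+\,P(e^s;s\tilde b_s+\sigma)}{\sum_s(4r-\delta_s)_+},$$

with $\Psi=z_o$ when $\delta\ge3r$. This gives (a).

For (b), write $P_x(q)=P((v_{x-1},v_x,v_{x+1});q)$. The **track** consists of $z_o$ and, for each edge $(x,x+1)$, the two segments from $(v_x,v_x)$ through $(v_x,v_{x+1})$ to $(v_{x+1},v_{x+1})$. We need three facts.

*First, if $\delta_s\le4r$, then $e^s_j=v_{x+j}+O(r^2)$ for some $x\in U$.* Indeed, $\|y-e^s_0\|\le4r$ and $\|S_0(y)\|\ge1-4r$. Since

$$\|S_0(y)\|\le\|y\|\max_{x\in U}|v_x\cdot y|^{k-1},$$

some $x\in U$ has $|v_x\cdot y|\ge1-O(r)$. The other squared coordinates of $y$ sum to $O(r)$. Because $k$ is even, $e^s_0=v_x+O(r)$, and hence $y=v_x+O(r)$. The other squared coordinates then sum to $O(r^2)$, which proves the claim.

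*Second, if $\delta\ge r$, then $z$ is at distance $\Omega(r)$ from the track.* Suppose the distance is $\Delta\le r$. One half of the nearest track point equals some $v_x$, and regularity gives $x\in U$. The corresponding reading recovers the window of $x$ and the position on the segment to within $O(\Delta)$. So $\delta=O(\Delta)$.

*Third, the readings agree when both have positive weight.* In that case $u=v_x+O(r)$ and $w=v_{x'}+O(r)$, and $w$ is within $O(r)$ of the segment from $v_x$ to $v_{x+1}$. So either $x'=x$ and $\tilde b_\pm=0$, or $x'=x+1$ and $\tilde b_\pm=1$. In the latter case, note that $P_x(1+\sigma)=P_{x+1}(-1+\sigma)$.

Whenever $\delta\le3r$, we therefore have

$$z=P_x(q)+O(r),\qquad \Psi=\theta z_o+(1-\theta)P_x(\tilde q+\sigma)+O(r^2),$$

with $x\in U$, $q,\tilde q\in[-1,1]$, and $|q-\tilde q|\le0.1$. If $x=o$ we may take $q,\tilde q\ge0$, because the reading $s=-1$ at the root has $b_{-1}=O(r)$. In all cases $\|\Psi\|\le2$.

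We measure progress by a linear function $H$. For $x\ne o$, put $H(u,w)=(v_x+2v_{x+1})\cdot(u+w)$, so that $H(P_x(q))=q+2$. For $x=o$, put $H(u,w)=v_{o+1}\cdot(u+w)$, so that $H(P_o(q))=q_+$. In both cases $H(z_o)=0$.

- If $\delta\le r$, then $\sigma=1$ and $\theta=0$. Hence $H(\Psi)-H(z)\ge0.9-O(r)$.
- If $2r\le\delta\le3r$ and $x\ne o$, then $\sigma=-1$. Hence $H(z)-H(\Psi)\ge0.9-O(r)$.
- In every other case, $\delta\ge r$ and $\Psi$ is within $O(r^2)$ of the track. The second fact gives $\|\Psi-z\|\ge\Omega(r)-O(r^2)$.

A sufficiently small $r$ proves (b). □

### 3.2. A Polynomial Version

The map $\Psi$ is not a low-degree polynomial. We remedy this by spending extra coordinates of the action on its intermediate values.

**Lemma 4** *Fix $B>0$. There are $C_0\ge2$ and $\eta,\gamma,\tau_0\in(0,1)$, depending only on $k$ and $B$, such that the following holds for $d\ge C_0$. Let $n=\lfloor d/C_0\rfloor$, and let the keys $u,w$ of $a\in A$ be its first two blocks of $n$ coordinates. Every triple $S$ of homogeneous degree-$k$ polynomial maps on $\mathbb R^n$ determines a map $G_S:A\to\mathbb R^d$ such that:*

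*(a) $\|G_S(a)-G_{S'}(a)\|\le C_0\max_{j,\;y\in\{u,w\}}\|S_j(y)-S'_j(y)\|$.*

*(b) If each $S_j$ is bounded by $B$ on the unit ball, then $a\mapsto a+\eta G_S(a)$ belongs to $\Phi_k$.*

*(c) If $(U,u,w)$ is $\tau_0$-regular, then $\|G_{S^U}(a)\|\ge\gamma$.*

PROOF: We work in a ball of radius $2M$, for a large constant $M$, and rescale at the end. Implied constants do not depend on $M$.

Choose $\Lambda\ge1$ with $8/\Lambda^2\le\gamma_0$. The function $\operatorname{sat}(y)=y/(1+\|y\|^2/\Lambda^2)$ is 1-Lipschitz, and it moves points of norm at most 2 by at most $\gamma_0$. By the Stone–Weierstrass theorem, we can replace the coefficients of $\Psi$ by polynomials. We do this so that the resulting $\tilde\Psi$ is within $\gamma_0$ of $\Psi$ whenever its eight input vectors have norm at most $\Lambda^k$.

A circuit of constant size computes $y=\tilde\Psi$ and $\nu=\|y\|^2/\Lambda^2$ from $z=(u,w)$. Its first six gates compute $S_j(u)/M^{k-2}$ and $S_j(w)/M^{k-2}$. Each of these is followed by $k-2$ gates that multiply by $M$. All other gates are constant, linear, or bilinear operations on scalars and vectors, with norm $O(1)$.

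Give each gate a variable $\xi_i$, and let $c_i$ be the gate's formula in $z$ and the earlier variables. The last two variables are $y$ and $\nu$. Let $\xi$ collect $z$ and all the $\xi_i$, and define

$$Q_i(\xi)=c_i-\xi_i,\qquad Q_z(\xi)=y-z-\nu z.$$

Add one more scalar $\lambda$. For a large enough $C_0$ these variables fit in $d$ coordinates, and we treat any spare coordinates as a gate with value zero.

Under the hypothesis of (b), there is a constant $C$ such that $\xi\cdot Q(\xi)\le C(1+M\|\xi\|^2)$ for $\|\xi\|\le2M$. Set $\kappa=C+\frac12$ and

$$G=\big(Q(\xi)-\kappa\lambda\xi,\ \ \kappa\|\xi\|^2-M\lambda\big).$$

This field has degree at most $k$. The role of $\lambda$ is to create a trapping ball, as in the equations of Lorenz (1963).

For (b), let $p=(\xi,\lambda-M)$ have norm at most $2M$. For large $M$,

$$p\cdot G=\xi\cdot Q-\kappa M\|\xi\|^2-M\lambda(\lambda-M)\le M^3-\tfrac M2\|p\|^2.$$

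For $\eta\le1/M$, it follows that

$$\|p+\eta G\|^2\le4M^2-2\eta M^3+\eta^2\|G\|^2.$$

Since $\|G\|$ is bounded independently of $d$, a small $\eta$ makes this at most $4M^2$.

For (c), let $(U,u,w)$ be $\frac12$-regular, and suppose $\|G\|\le\epsilon=M^{-k-1}$. The last coordinate gives $\lambda\ge-\epsilon/M$, so $\beta=1+\kappa\lambda\ge\frac12$. Up to errors of norm $\epsilon$, the other coordinates give

$$\beta\xi_i=c_i,\qquad \beta\nu=\|y\|^2/\Lambda^2,\qquad(\beta+\nu)z=y.$$

Therefore

$$\beta+\nu\ge\frac\beta2+\frac{\|y\|^2}{\beta\Lambda^2}\ge\max\Big\{\frac14,\frac{\sqrt2\|y\|}{\Lambda}\Big\},$$

which implies $\|z\|\le\Lambda$. The six shifted vectors then have norm at most $\Lambda^k$.

Going through the gates in order shows that $\|\xi\|=O(1)$. The multiplications by $M$ only undo the initial division, and they enlarge the errors to at most $O(1/M)$. Hence $\lambda=O(1/M)$ and $\beta=1+O(1/M)$.

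A second pass through the gates shows that each variable is within $O(1/M)$ of its exact value on input $z$. So $\|z-\operatorname{sat}(\tilde\Psi)\|=O(1/M)\le\gamma_0$. This gives $\|z-\Psi\|\le3\gamma_0$, contradicting Lemma 3.

Finally, put $a=p/(2M)$, $G_S=G/(2M)$, $\gamma=\epsilon/(2M)$, and $\tau_0=1/(4M)$. The six shifted vectors enter $G$ additively, so (a) holds after enlarging $C_0$. □

### 3.3. Storing a Long Chain

A degree-$k$ polynomial can hold about $n^k$ random vectors with little interference. Let $\Omega=\{\pm1/\sqrt n\}^n$, and let $\psi_\tau(\alpha)=\min\{|\alpha|,\tau\}^k$.

We will use the following counting fact. If unit vectors have pairwise inner products at most $\tau^2/2$ in absolute value, and $\|u\|\le1$, then

$$\#\{i:|v_i\cdot u|>\tau\}<2/\tau^2.\tag{1}$$

Indeed, a suitably signed sum of $q\ge1$ such vectors has squared norm greater than $q^2\tau^2$ and at most $q+q^2\tau^2/2$.

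**Lemma 5** *There is a constant $C$, depending only on $k$, with the following property. Fix $\tau\in(0,1)$, let $N\le\tau^2n^k$, and let $V_0,\dots,V_{N+1}$ be independent and uniform in $\Omega$. With probability tending to 1 as $n\to\infty$, for all $\|u\|\le1$ and $j\in\{-1,0,1\}$,*

$$\Big\|\sum_{i=1}^N(V_i\cdot u)^kV_{i+j}\Big\|\le C,\qquad \Big\|\sum_{i=1}^N\psi_\tau(V_i\cdot u)V_{i+j}\Big\|\le C\tau\log(2/\tau).$$

PROOF: Fix $u,b$ in the unit ball and $\tau'\in\{1,\tau\}$. Put $Z_i=\psi_{\tau'}(V_i\cdot u)(V_{i+j}\cdot b)$. These variables have mean zero, and those whose indices have the same parity are independent.

With $Y=\max\{|V_i\cdot u|,|V_{i+j}\cdot b|\}$, we have $|Z_i|\le\min\{Y^{k+1},\tau'Y^2\}$. Khintchine's inequality gives $\mathbb EY^{2s}\le2(2/n)^ss!$. So for $q\ge2$,

$$\mathbb E|Z_i|^q\le(\tau')^{q-2}\,\mathbb EY^{2(q+k-1)}\le q!\,\frac{C}{n^{k+1}}\Big(\frac{C\tau'}n\Big)^{q-2}.$$

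By Bernstein's inequality, with probability at least $1-4e^{-x}$,

$$\Big|\sum_iZ_i\Big|=O\Big(\sqrt{Nx/n^{k+1}}+\tau'x/n\Big).\tag{2}$$

By polarization, the Lipschitz constant of a homogeneous degree-$k$ map on the ball is at most $ke^k$ times its supremum. Apply (2) with $\tau'=1$ and $x=O(n)$ to a $1/(2ke^k)$-net of points $u$ and a $\frac12$-net of points $b$. This proves the first bound.

With probability tending to 1, the $V_i$ satisfy the hypothesis of (1). The two sums then differ in fewer than $2/\tau^2$ terms at each $u$, so the second sum is $O(\tau^{-2})$-Lipschitz. Apply (2) with $\tau'=\tau$ and $x=O(n\log(2/\tau))$, now using a $\tau^3$-net of points $u$. □

## 4. The Adversary

We first fix constants. Apply Lemma 4 with $B=C+2$, where $C$ comes from Lemma 5. Choose a small $\tau\le\tau_0$, put $C_1=48/\tau^2$, and then choose a small $\zeta\le\tau/2$. Eq. 6 below says how small $\tau$ and $\zeta$ must be.

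Assume the hypotheses of Theorem 1(ii). We may take $T=2^h$, by sending zero payoffs after the largest power of two.

Let $J$ be a large constant times $L^2$. Let $R$ be a power of two that is, within a factor of 2, a small constant times $n^k/L^3$.

### 4.1. A Random Run

We group the rounds into **blocks** at levels $j=0,\dots,h+\log_2R$.

- For $j\le h$, the blocks are the dyadic intervals of length $2^j$, and we put $R_j=R$.
- For $j>h$, there is one block covering all $T$ rounds, and we put $R_j=2^{h-j}R$.

There are $O(L)$ levels, and $R_j=1$ at the top. The children of a block are the one or two blocks that it contains at the next lower level.

The adversary maintains a chain system, initially just the root, and a count for each vertex. It acts as in Fig. 1. When several blocks end together, their collections run from the lowest level to the highest.

> **Round $t$:**
> 1. Let $u,w$ be the keys of $a_t$. Let $U$ contain the vertices with $\max\{|v_x\cdot u|,|v_x\cdot w|\}>\tau/2$. If $|U|>C_1/3$, set $U=\emptyset$.
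> 2. Give each $x\in U$ any neighbor it lacks, by attaching a new vertex with count zero and an independent uniform vector from $\Omega$.
> 3. Add one to the count of every vertex that lies in a window of $U$.
> 4. Let $g_t$ be the unit vector in direction $G_{S^U}(a_t)$, or zero if that vector vanishes.
>
> **Collection at the end of a level-$j$ block $I$:**
> 1. Call a vertex *young* if it was created during $I$, and *old* otherwise. A young vertex is *heavy* if its count is at least $|I|/R_j$, and *light* if its count is below $|I|/(JR_j)$.
> 2. Delete the light vertices. Then delete every remaining path that has neither an old vertex nor a heavy one.

*Figure 1.* The random adversary. The root is always old.

An edge is **cut** if a collection deletes exactly one of its endpoints.

**Lemma 6** *In every run, just before a level-$j$ collection there are at most $2C_1JR_j$ young vertices and $O(LJR_j)$ vertices in all. At most $1+C_1J$ vertices remain after the last collection. The number of rounds in which a window of $U$ contains an edge that is later cut is $O(TL^2/J)$. The implied constants do not depend on $J$ or $R$.*

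PROOF: Each round increments at most $C_1$ counts. So a block has at most $C_1R_j$ heavy vertices, and at most $C_1JR_j$ young vertices survive it. At level 0 there are at most $C_1$ young vertices. At higher levels, the young vertices are the survivors of the block's children.

The rounds before a block of level $j<h$ split into at most $h$ maximal dyadic blocks. The old vertices are the root and the survivors of those blocks. For $j\ge h$, only the root is old. This proves the bounds on vertices.

Over the course of a block, old paths stay connected, and every additional surviving path contains a heavy vertex. The same decomposition shows that $O(LR_j)$ paths remain after a collection. Each of them meets at most two newly cut edges.

The deleted endpoint of a cut edge is light, and its count rose in every round in which the edge lay in a window. So one collection affects $O(LR_j)\cdot|I|/(JR_j)=O(L|I|/J)$ rounds. Sum over the blocks of all $O(L)$ levels. □

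Name each vertex by its round of creation and a serial number. A **configuration** consists of the learner's state, the **skeleton** (names, edges, and counts), and the vectors of the current vertices. We erase the learner's state after round $T$. Under rounds and collections, the configurations form a finite Markov chain, whose law we call $\mathbb P$.

### 4.2. Moving Forgotten Vectors

Let $\pi$ be the uniform distribution on $\Omega$. A vector with nearly full entropy can be coupled with a nearby uniform vector.

**Lemma 7** *Let $\mu$ be a distribution on $\Omega$, and let $D=\mathrm{KL}(\mu\|\pi)$. There is a coupling of $v\sim\mu$ and $V\sim\pi$, together with an event called **free**, such that:*

*(a) given that the event occurs, $V$ is uniform and independent of $v$;*

*(b) $\Pr(\text{free})=O((D+1)/n)$;*

*(c) $\Pr(\text{not free and }\|v-V\|>\zeta)\le2e^{-\zeta^4n/48}$.*

PROOF: Let $\alpha=\zeta^4/48$ and $f=\mu/\pi$. Since $\mathbb E_\mu(\ln f)_+\le D+1$, the set $F=\{f>e^{\alpha n}\}$ has $\mu(F)\le(D+1)/(\alpha n)$. If $\mu(F)>\frac12$, declare every outcome free. Otherwise, declare $v$ free when $v\in F$. On the free event, draw $V$ independently.

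In the remaining case, the conditional law $\mu'$ of $v$ has density at most $2e^{\alpha n}$. Let $E^\zeta$ be the $\zeta$-neighborhood of a set $E\subseteq\Omega$. Concentration on the cube (Talagrand, 1995) gives

$$\pi(E)\,(1-\pi(E^\zeta))\le e^{-\zeta^4n/16}=e^{-3\alpha n}.$$

If $\mu'(E)>e^{-\alpha n}$, then $\pi(E)\ge e^{-2\alpha n}/2$, and so $\pi(E^\zeta)\ge1-2e^{-\alpha n}$. Thus $\mu'(E)\le\pi(E^\zeta)+2e^{-\alpha n}$ for every $E$. By Strassen's (1965) theorem, this condition yields a coupling of $\mu'$ and $\pi$ in which the distance exceeds $\zeta$ with probability at most $2e^{-\alpha n}$. □

Draw independent uniform **targets** $V_0,\dots,V_{N+1}\in\Omega$. Reserve for each level $j$ its own interval of $\lceil2C_1JR_j\rceil$ indices in $\{1,\dots,N\}$. This requires $N=O(LJR)$, which is at most $\tau^2n^k$ by our choice of $R$. All blocks of one level will share that level's targets.

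**One block.** Consider a level-$j$ block. Let $X^-$ be the configuration before its first round, and let $X^\circ$ and $X^+$ be the configurations just before and just after its collection. Given $(X^-,X^+)$, we define a joint law for the level's targets and the block's interior. All conditional laws below refer to $\mathbb P$.

1. Draw the pair $\Sigma$, consisting of the learner's state and the skeleton in $X^\circ$, from its conditional law. This determines which vertices are deleted. List them path by path, in path order, and assign them to consecutive level-$j$ targets.
2. Go down the list. Let $\mu_x$ be the law of $v_x$ given $X^-$, $X^+$, $\Sigma$, and the vectors earlier in the list. Draw $v_x$ and its target by Lemma 7. Draw the unassigned targets independently and uniformly.
3. If the block has two children, draw the configuration between them from its law given $X^-$ and $X^\circ$.

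The configurations drawn in this way have their correct conditional law. The targets are independent and uniform, whatever $X^-$ and $X^+$ are.

Few vertices are free, and this is where the memory bound enters. Put $m_j=m$ for $j<h$ and $m_j=0$ otherwise. By Lemma 6, $\Sigma$ can be written in $m_j+O(L^4R_j)$ bits.

Under $\mathbb P$, imagine drawing a vector in advance for every possible name. Given $X^-$, the vectors named after rounds of the block are independent and uniform. Given $\Sigma$ as well, the young vectors therefore have joint density at most $1/\mathbb P(\Sigma\mid X^-)$ with respect to the uniform law. Their expected divergence from that law is at most the entropy of $\Sigma$.

Given $(X^-,\Sigma)$, conditioning on $X^+$ only reveals the young vectors that survive. The chain rule for divergence now gives

$$\mathbb E\sum_x\mathrm{KL}(\mu_x\|\pi)=O(m_j+L^4R_j).$$

By Lemma 7(b),

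$$\mathbb E[\text{number of free vertices}]=O\big((m_j+L^4R_j)/n\big).\tag{3}$$

**The whole run.** Draw the final configuration from $\mathbb P$, independently of the targets. Then work downward through the levels. When we reach level $j$, the pair $(X^-,X^+)$ is known for each of its blocks. Draw each block's interior, including its free events, from the joint law above *conditioned on the level-$j$ targets*. Do this independently for different blocks. The result supplies the pairs for level $j-1$.

The level-$j$ targets are independent of everything drawn at higher levels. Fix a round $t$, and call the blocks containing it its **branch**. Along the branch, the construction has the same law as performing steps 1–3 afresh at each level. This has two consequences.

**(P1)** The configurations of the branch have the same joint law as under $\mathbb P$. This follows by downward induction, since by the Markov property a block's interior is independent of its exterior given $(X^-,X^+)$.

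**(P2)** Given the configurations and free events of the branch, any target that is unassigned there, or assigned to a free vertex, is uniform. This holds because no later step along the branch uses that target.

By (P1), each round and each collection in the assembled sequence is a legal transition with probability one. The sequence is therefore a genuine run of the learner against some payoff vectors, although its overall law need not be $\mathbb P$. Lemma 6 applies to this run, and Eq. 3 holds for each of its blocks.

### 4.3. Proof of Theorem 1

**Part (ii).** Call the vertices of the last configuration **final**, and define

$$S_j^*(y)=\sum_{i=1}^N(V_i\cdot y)^kV_{i+j}+\sum_{x\text{ final}}(v_x\cdot y)^kv_{x+j},\tag{4}$$

where a missing neighbor contributes zero. Our transformation is $\phi(a)=a+\eta G_{S^*}(a)$. We bound the number of two kinds of bad rounds, and show that $\phi$ gains a constant in every other round.

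A round is **spoiled** if a window of its set $U$ contains an edge that is later cut, or a vertex that is free when deleted. A deleted vertex is not heavy, so it lies in the windows of fewer than $|I|/R_j$ rounds. By Lemma 6 and Eq. 3, the expected fraction of spoiled rounds is

$$O\Big(\frac{L^2}J\Big)+O\Big(\frac{Lm}{nR}+\frac{L^5}n\Big).\tag{5}$$

The choice of $J$ makes the first term as small as we wish. The second is then $O(c)$ under the hypotheses of (ii).

Round $t$ is **unlucky** if any of the following fails.

- **(E1)** Distinct vertices in the configurations of its branch have inner products at most $n^{-1/4}$ in absolute value.
- **(E2)** Both keys of $a_t$ have inner product at most $\tau/2$, in absolute value, with every such vertex created in round $t$ or later. The same holds for every target described in (P2).
- **(E3)** Every vertex deleted by a block of the branch is either free or within $\zeta$ of its target.
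- **(E4)** The targets satisfy the conclusions of Lemma 5.

Under $\mathbb P$, the action $a_t$ is independent of the vectors named after round $t$ or later rounds. So (P1), (P2), Hoeffding's inequality, and Lemma 7(c) bound the probability that one of (E1)–(E3) fails by $(dT)^{O(1)}e^{-\Omega(\sqrt n)}$. Since $L^8\le cd$, this tends to zero with $c$, as does the probability that (E4) fails.

For small $c$, we may therefore fix an outcome in which at most a fraction $\eta\gamma/32$ of the rounds are spoiled or unlucky.

In this outcome (E4) holds, and the final vertices satisfy (E1). There are $O(L^2)\le n^{1/4}$ of them, so their Gram matrix has norm at most 2. The second sum in (4) is then bounded by 2 on the unit ball. By Lemma 4(b), $\phi\in\Phi_k$.

Now take a round that is neither spoiled nor unlucky. By (1), applied with $\tau/2$ to each key, step 1 did not empty $U$. Apply Gram–Schmidt to the root and the windows of $U$, starting with the root. This moves each of these boundedly many vectors by $O(n^{-1/4})$ and produces a $\tau_0$-regular triple. Lemma 4(a,c) gives

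$$\|G_{S^U}(a_t)\|\ge\gamma/2.$$

It remains to compare $S^U$ with $S^*$ at a key $y$. In both maps, split each power as $\alpha^k=\psi_\tau(\alpha)+\chi(\alpha)$. The function $\chi$ is $k$-Lipschitz on $[-1,1]$ and vanishes on $[-\tau,\tau]$.

The $\psi_\tau$-terms of the targets sum to at most $C\tau\log(2/\tau)$ in norm, by (E4). Those of the final vertices, and those of $U$, sum to at most an absolute constant times $\tau$. This is because $\psi_\tau(\alpha)\le\tau|\alpha|$ and the relevant Gram matrices have norm at most 2.

Next consider a target with $\chi(V_i\cdot y)\ne0$. By (E2) and (E3), a block of the branch assigns it to a vertex $x$ with $|v_x\cdot y|>\tau-\zeta\ge\tau/2$. By (E2), $x$ was created before round $t$. It is deleted only at the end of a block containing $t$, so $x\in U$. In the same way, a final vertex with a nonzero $\chi$-term belongs to $U$.

Conversely, let $x\in U$. Its window has no cut edge, so its vertices are all final or all deleted together. In the second case they are deleted by a block of the branch and assigned to consecutive targets. None of them is free, so each is within $\zeta$ of its target.

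The $\chi$-terms of the two maps thus pair off, and the terms in each pair differ by at most $(k+1)\zeta$. For a constant $C'$ depending only on $k$,

$$\|S_j^*(y)-S_j^U(y)\|\le C'\tau\log(2/\tau)+(k+1)C_1\zeta\le\frac{\gamma}{4C_0},\tag{6}$$

where the last step is our choice of $\tau$ and then $\zeta$. By Lemma 4(a) and the definition of $g_t$,

$$g_t\cdot(\phi(a_t)-a_t)\ge\eta\big(\|G_{S^U}(a_t)\|-\gamma/4\big)\ge\eta\gamma/4.$$

At least half of the rounds satisfy this inequality, and each bad round contributes at least $-2$. Hence

$$\rho_T^{\Phi_k}\ge\frac{\eta\gamma T}{8}-\frac{\eta\gamma T}{16}=\frac{\eta\gamma T}{16}.$$

**Part (i).** Run the adversary of Fig. 1 with no collections. There is a single path, which grows by at most one vertex per round. Draw its vectors $V_1,\dots,V_{T+2}$ in advance, set $V_{-1}=V_0=v_o$, and let

$$S_j^*(y)=\sum_{i=0}^{T+1}(V_i\cdot y)^kV_{i+j}.$$

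For small $c$, the assumption $1\le T\le cd^k$ ensures that $n$ is large and $T\le\tau^2n^k$. Lemma 5 applies to the terms with $i\ge2$. The first two terms add at most $2$ and $2\tau$ to its two bounds.

With high probability, the vectors $V_0,\dots,V_{T+2}$ also have pairwise inner products at most $n^{-1/4}$ in absolute value. Likewise, the keys of every round have inner product at most $\tau/2$ in absolute value with all vectors not yet attached. The comparison above then holds in every round, with each vertex serving as its own target. So $\rho_T^{\Phi_k}\ge\eta\gamma T/4$. □

## 5. Regret and Equilibria

A distribution over joint actions is a **$\Phi_k$-equilibrium** if no player gains in expectation by applying a polynomial transformation of degree at most $k$ to its own action. Theorem 1 limits how quickly a deterministic learner can guarantee such an outcome, even against an opponent with no regret of any kind. It also covers polyhedral games whose feasible regions are nearly round.

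**Corollary 8** *Let $A'$ be a compact convex set with $(1-c/2)A\subseteq A'\subseteq A$. Consider the game in which player 1 chooses $a\in A'$, player 2 chooses $g\in A$, and their payoffs are $a\cdot g$ and $0$. Suppose player 1 uses a deterministic learner that meets the hypotheses of Theorem 1. Then player 2 has a sequence of actions for which the empirical distribution of the $T$ joint plays violates a $\Phi_k$-equilibrium constraint by at least $c/2$.*

PROOF: Regard the learner as playing in $A$, and take the payoff vectors and the map $\phi$ from the proof of Theorem 1. The map $(1-c/2)\phi$ sends $A'$ into itself, and it earns at most $c/2$ less than $\phi$ per round. □

## 6. Discussion

At small constant accuracy on the ball, the cost of determinism depends sharply on the transformations. For linear ones, a constant number of rounds and nearly linear memory suffice. For every even degree $k$, a deterministic learner needs order $d^k$ rounds, and it needs nearly $d^{k+1}$ bits unless it runs for superpolynomially long. Randomization removes both costs.

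This gives a negative answer, for deterministic algorithms and polynomial kernels of even degree, to the question of whether an implicit representation can save much space. A kernelized learner that succeeds in polynomially many rounds, and stores past observations to polynomial precision, must keep $d^k/\operatorname{polylog}(d)$ of them. Together they are nearly as large as the matrix they replace.

Our results have several limits. The constant $c$ is very small, and we have not tried to improve it or the logarithmic factors. For odd $k\ge3$, we obtain only the bounds for degree $k-1$. Corollary 8 concerns an arbitrary opponent, and does not cover players who all run an agreed algorithm. Finally, the memory bound stops at horizon $\exp(\Theta(d^{1/8}))$. We do not know whether a deterministic learner with small memory can achieve small quadratic regret if it is given unlimited time.
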